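# Statistical Limits of Convex Relaxations under Arbitrary Recalibration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convex relaxations of the scan statistic overestimate the mean of a sparse submatrix hidden in noise. A bias can be subtracted, however, so this fact alone is not a statistical limit. We prove that no recalibration helps. Let an $s\times s$ principal submatrix be planted in a $d\times d$ standard Gaussian matrix, with $s\le d^{1/4-\epsilon}$. Take any polynomial-size semidefinite relaxation that keeps the nonnegativity and cardinality constraints. Its optimal value has asymptotically the same law, in total variation, at signal strengths $0$ and $c\sqrt{\log d}$. Hence every function of that value has risk at least of order $\sqrt{\log d}$, which is sharp, while the unrelaxed scan statistic has risk $O(\sqrt{\log d/s})$. For $s\le d^{1/2-\epsilon}$ and every level $2\le\ell\le s$ of the sum-of-squares hierarchy, we also show that the minimax risk and the threshold for localizing the submatrix are both of order $\sqrt{\log d/\ell}$. A corresponding rate holds for the stochastic block model. No hardness hypothesis is used.

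## 1 Introduction

Optimal estimators of sparse structure often require a combinatorial search, which is commonly replaced by a linear or semidefinite program. We ask how much information is lost in this replacement.

Wang, Gu and Liu (2015) studied this question for two problems. The first is to estimate the mean $\beta^*$ of an $s\times s$ principal submatrix of a noisy $d\times d$ matrix. The second is to estimate the edge probability of a planted subgraph. The scan statistic has error of order $\sqrt{\log(d/s)/s}$. Their main theorem concerns the class $\mathcal H^{(\ell)}$ of optimal values of the level-$\ell$ sum-of-squares (SoS) relaxation and of weaker relaxations. For fixed $\ell$ and $s=o\{[d/(\log d)^2]^{1/2\ell}\}$, it states that
$$\inf_{\widehat\beta\in\mathcal H^{(\ell)}}\ \sup_{\mathbb P\in\mathcal P(s,d)}\mathbb E_{\mathbb P}|\widehat\beta-\beta^*|\ge c. \tag{1.1}$$
The proof shows that the relaxation has a large value on pure noise. This leaves open whether a statistician who knows the noise law could correct the value and recover the optimal rate.

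Our main result, Theorem 4.3, rules this out. Let $\mathcal G(s,d)$ be the submodel with standard Gaussian noise. Let $\mathcal H_N^+$ consist of the values of all semidefinite relaxations of size at most $N$ that keep the nonnegativity and cardinality constraints. For $N=d^\ell$ this class contains level $\ell\ge2$ of SoS. If $3\le\ell\le s\le d^{1/2\ell}$, we prove
$$\inf_{f\in\mathcal H^+_{d^\ell}}\ \inf_{g\text{ measurable}}\ \sup_{\mathbb P\in\mathcal G(s,d)}\mathbb E_{\mathbb P}\big|g(f(X))-\beta^*\big|\asymp\sqrt{\frac{\log d}{\ell}} \tag{1.2}$$
with absolute constants. For fixed $\ell\ge2$, the order is $\sqrt{\log d}$ throughout $\ell\le s\le d^{1/4-\epsilon}$. Thus (1.2) covers many more estimators than (1.1), in a smaller model, and replaces the constant by the exact rate. On the wider range $s\le d^{1/2-\epsilon}$, and for every level $2\le\ell\le s$, we show that the SoS value has minimax risk of order $\sqrt{\log d/\ell}$. Below a constant multiple of this signal strength, the SoS maximizer puts vanishing mass on the true submatrix.

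The closest earlier results are integrality gaps on pure noise. The bound (1.1) rests on the planted clique construction of Meka et al. (2015), which was improved by Deshpande and Montanari (2015) and Barak et al. (2019). Pang (2021) handled the exact cardinality constraint. His theorem extends (1.1) to $s\le d^{1/2-\epsilon}$ and $\ell\le c\epsilon^2\log d/\log\log d$. Xu et al. (2026) reach $s=c\sqrt d$ at level two. Potechin and Rajendran (2020) obtain an excess density $d^{-O(\epsilon)}$ at level $d^{\Omega(\epsilon)}$, and Jones et al. (2023) treat sparse graphs; both satisfy the cardinality constraint only approximately. For constraint satisfaction problems, size lower bounds are due to Lee et al. (2015), Brown-Cohen and Raghavendra (2019) and Kothari and Lin (2026), among others. An integrality gap does not determine the law of the value when a signal is present. In that setting, Montanari and Sen (2016) and Guo et al. (2026) find the leading term of the value for particular basic semidefinite programs. Theorem 4.3 needs precision $o(1/d)$, for all normalized relaxations of a given size. Ma and Wu (2015) bound general polynomial-time procedures under the planted clique hypothesis. Tradeoffs of the shape (1.2) are predicted by low-degree calculations; see Ding et al. (2024) for sparse PCA.

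Our proofs use several known ideas. Weighting feasible solutions by a truncated likelihood ratio is the pseudo-calibration of Barak et al. (2019), which Brown-Cohen and Raghavendra (2019) applied to general linear programs. Bounding that ratio through the overlap of two signals is standard (Kunisky et al., 2019). The Brownian interpolation is in the spirit of stochastic localization (Eldan, 2013). Random restriction and resampling of the input appear in Lee et al. (2015) and Hopkins et al. (2017). Our rescaling step is the design argument of Kiefer and Wolfowitz (1960), and plays the role of the rescaling in Briët et al. (2015). What takes us beyond integrality gaps is a direct comparison of the planted and null values, in which only $o(d)$ entries are resampled.

The models are defined in §2 and the relaxations in §3. We state the results in §4, prove them in §5, and list what remains open in §6.

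## 2 Statistical Model

Throughout, $s$ is known and $2\le s\le d/2$. We identify a symmetric matrix with zero diagonal with a vector in $\mathbb R^n$, where $n=\binom d2$, indexed by pairs $e=\{i,j\}$. For $T\subseteq[d]$, let $\mathbf 1_T$ be the indicator of the pairs contained in $T$. Write $\mathbf 1=\mathbf 1_{[d]}$ and $X_T=X\odot\mathbf 1_T$, where $\odot$ is the entrywise product. Inner products and the norms $\|\cdot\|_2,\|\cdot\|_\infty$ refer to the vector, and $\|\cdot\|_{\rm op}$ to the matrix.

### 2.1 Sparse Principal Submatrix Estimation

We observe $X=\beta^*\mathbf 1_{S^*}+W$, where $\beta^*\ge0$ and $|S^*|=s$. The entries of $W$ are independent and centered, with $\sup_{p\ge1}p^{-1/2}\|W_e\|_{L^p}\le1$. These distributions form the family $\mathcal P(s,d)$. Those with $W\sim N(0,I_n)$ form the subfamily $\mathcal G(s,d)$. The scan statistic is
$$\widehat\beta^{\rm scan}=\max_{|S|=s}\ \langle X,\mathbf 1_S\rangle\Big/\binom s2 .$$

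### 2.2 Stochastic Block Model

We observe the adjacency matrix $A$ of a graph with independent edges. The edge probability is $\beta^*$ inside a set $S^*$ of size $s$, and $\widetilde\beta^*\in[0,\beta^*]$ elsewhere. We call this family $\mathcal B(s,d)$.

## 3 Convex Relaxation Hierarchy

A *relaxation of size $N$* is a set
$$\mathcal K=\{\Gamma(M):M\in\mathcal A,\ M\succeq0\}\subseteq\mathbb R^n$$
that contains $\mathbf 1_S/\binom s2$ whenever $|S|=s$. Here $\mathcal A$ is an affine space of symmetric $N\times N$ matrices and $\Gamma$ is an affine map, and neither depends on the data. Its *value* is $f(X)=\sup_{\omega\in\mathcal K}\langle X,\omega\rangle$. Let $\mathcal H_N$ be the class of values of relaxations of size at most $N$. Linear programs correspond to diagonal $M$. Sizes add under intersection.

A relaxation is *normalized* if every $\omega\in\mathcal K$ has nonnegative entries summing to one. Let $\mathcal H_N^+$ be the corresponding subclass. Each $f\in\mathcal H_N^+$ is convex, positively homogeneous and nondecreasing in every entry. If $\omega(X)$ is a measurable maximizer over the closure of $\mathcal K$, then
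$$f(X+t\mathbf 1)=f(X)+t,\qquad f(X)-f(X')\le\langle X-X',\omega(X)\rangle\le\|X-X'\|_\infty. \tag{3.1}$$

For $2\le\ell\le s$, the level-$\ell$ SoS relaxation has variables $y_U$ for $U\subseteq[d]$ with $|U|\le2\ell$, subject to
$$y_\varnothing=1,\qquad (y_{U\cup V})_{|U|,|V|\le\ell}\succeq0,\qquad \sum_{i=1}^d y_{U\cup\{i\}}=s\,y_U\quad(|U|<2\ell).$$
It sets $\omega_e=y_e/\binom s2$. This is program (3.6) of Wang et al. (2015) with repeated rows and columns merged. Its size is $\sum_{i\le\ell}\binom di\le d^\ell$, and we denote its value by $f_\ell$.

We need two standard properties of this relaxation. First, $y_V\ge0$ for $|V|=\ell$, and iterating the linear constraint gives $\sum_{V\supseteq U,\,|V|=\ell}y_V=\binom{s-|U|}{\ell-|U|}y_U$. Taking $|U|=0$ and $|U|=2$ shows that
$$\omega=\sum_{|V|=\ell}\frac{y_V}{\binom s\ell}\cdot\frac{\mathbf 1_V}{\binom\ell2}\quad\text{is a convex combination.} \tag{3.2}$$
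In particular, $f_\ell\in\mathcal H^+_{d^\ell}$. Second, the matrix $(y_{\{i\}\cup\{j\}})_{i,j}$ is positive semidefinite with trace $s$. Therefore
$$|\langle X,\omega\rangle|\le\frac{\|X\|_{\rm op}}{s-1}\ \text{ for all }X,\qquad\text{and hence}\qquad\|\omega\|_2\le\frac{\sqrt2}{s-1}\le\frac3s. \tag{3.3}$$

## 4 Main Result

We assume $d^2\le N\le d^s$. At the upper end, the scan statistic itself belongs to $\mathcal H_N^+$. Define
$$r=\frac{\log d}{\sqrt{\log N}},\qquad \rho_m=\frac{\log\big(1+\sqrt{m\log N}/s\big)}{\sqrt{\log N}}\quad(m\le d).$$
For $N=d^\ell$ we have $r=\sqrt{\log d/\ell}$. The constants $c,C>0$ are absolute unless they carry a subscript. Each statement holds for all $d$ above a threshold that depends only on $\epsilon$, and is absolute when no $\epsilon$ appears.

### 4.1 Sparse Principal Submatrix Estimation

We begin with the uncorrected value, which fixes the scale of the problem.

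**Theorem 4.1.** Every $f\in\mathcal H_N$ satisfies $\mathbb Ef(W)\ge\rho_d/500$ for $W\sim N(0,I_n)$. Consequently,
$$\inf_{f\in\mathcal H_N}\ \sup_{\mathbb P\in\mathcal P(s,d)}\mathbb E_{\mathbb P}|f(X)-\beta^*|\ge\rho_d/500 .$$

*Proof.* Given in §5.1. □

The bound also applies to any estimator that dominates a member of $\mathcal H_N$, and so to the class in (1.1). The following upper bound is elementary.

**Proposition 4.2.** For $2\le\ell\le s$,
$$\sup_{\mathbb P\in\mathcal P(s,d)}\mathbb E_{\mathbb P}|f_\ell(X)-\beta^*|\le C\min\big\{\sqrt{\log d/\ell},\ \sqrt d/s\big\}.$$
The same bound holds over $\mathcal B(s,d)$.

*Proof.* Given in §5.1. □

Take $\ell=\lfloor\log N/\log d\rfloor$. The minimax risk over $\mathcal H_N$ is then of order $r$ when $s^2\le d^{1-2\epsilon}\log N$, and of order $\sqrt d/s$ when $s^2\ge d\log N$. Between these two ranges the bounds differ by a factor $O(\log d)$.

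Theorem 4.1 is still a statement about bias. Our main theorem shows that the information itself is absent from the value.

**Theorem 4.3.** Let $0<\epsilon<1/4$ and $s\le d^{1/4-\epsilon}$. Let $W\sim N(0,I_n)$, and let $S$ be an independent uniform $s$-subset of $[d]$. There are $c_\epsilon,C_\epsilon>0$ such that, with
$$\bar\beta=c_\epsilon\,\frac{r^2}{r+\sqrt{\log s}},$$
every $f\in\mathcal H_N^+$ and every $\beta\in[0,\bar\beta]$ satisfy
$$d_{\rm TV}\big(f(W+\beta\mathbf 1_S),\,f(W)\big)\le C_\epsilon/\log d. \tag{4.1}$$
Consequently,
$$\inf_{f\in\mathcal H_N^+}\ \inf_{g\text{ measurable}}\ \sup_{\mathbb P\in\mathcal G(s,d)}\mathbb E_{\mathbb P}\big|g(f(X))-\beta^*\big|\ge\bar\beta/3. \tag{4.2}$$

*Proof.* Given in §5.1. □

By Proposition 4.2, the bound (4.2) is sharp whenever $\log s=O(r^2)$. This includes every polynomial size $N$. It also includes $N=d^\ell$ with $3\le\ell\le s\le d^{1/2\ell}$, where the choice $\epsilon=1/12$ gives (1.2). For polynomial $N$ and $s\to\infty$, the scan statistic separates $\beta^*=0$ from $\beta^*=\bar\beta$ with vanishing error. By (4.1), no test based on the relaxed value is asymptotically better than guessing.

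For SoS we can treat all levels and all $s\le d^{1/2-\epsilon}$, at a coarser precision. The next theorem also describes the maximizer.

**Theorem 4.4.** Let $0<\epsilon<1/2$ and $2\le\ell\le s\le d^{1/2-\epsilon}$. Put $r=\sqrt{\log d/\ell}$ and $\kappa=d^{-\epsilon}+\sqrt{\ell/(s\log d)}$, so that $\kappa=o(1)$. Let $X=W+\beta\mathbf 1_S$, with $W,S$ as above, and let $\omega(X)$ be a level-$\ell$ maximizer.

(i) If $0\le\beta\le\epsilon r/400$, then $\mathbb E|f_\ell(X)-f_\ell(W)|\le C\kappa r$ and $\mathbb E\langle\mathbf 1_S,\omega(X)\rangle\le C\kappa/\epsilon$.

(ii) For every $\beta>0$, $\ \mathbb E\langle\mathbf 1_S,\omega(X)\rangle\ge1-Cr/\beta$.

*Proof.* Given in §5.1. □

Thus the maximizer moves onto the true submatrix at a signal strength of order $\sqrt{\log d/\ell}$. Part (i) and the triangle inequality also show that every recalibration $g$ with Lipschitz constant $o(1/\kappa)$ has risk at least $c\epsilon r$ over $\mathcal G(s,d)$. Subtracting the bias is a special case.

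### 4.2 Stochastic Block Model

**Theorem 4.5.** We have
$$c\min\{1,\rho_d\}\le\inf_{f\in\mathcal H_N}\ \sup_{\mathbb P\in\mathcal B(s,d)}\mathbb E_{\mathbb P}|f(A)-\beta^*|\le\min\big\{1,\ Cr,\ C\sqrt d/s\big\}.$$
If $\rho_d\to\infty$, the minimax risk in the middle tends to $1$.

*Proof.* Given in §5.2. □

For $2\le\ell\le s\le d^{1/2-\epsilon}$, level $\ell$ therefore has risk of order $\min\{1,\sqrt{\log d/\ell}\}$. When $\ell=o(\log d)$, the constant $1/4$ in Theorem 4.7 of Wang et al. (2015) improves to $1-o(1)$.

## 5 Proof of Main Results

Put $k=\lceil3\log N\rceil$ and let $Z\sim N(0,I_n)$. Write $\Lambda=(\mathbb E\|Z\|_\infty^2)^{1/2}\le C\sqrt{\log d}$. Define polynomials $h_j$, and the truncated likelihood ratio $L_u$, by
$$\exp\big(\lambda\langle u,z\rangle-\lambda^2t\|u\|_2^2/2\big)=\sum_{j\ge0}\lambda^jh_j(u,z,t),\qquad L_u=\sum_{j=0}^kh_j(u,Z,1).$$
We use the standard Hermite identities
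$$\mathbb E\,h_i(u,Z,1)h_j(u',Z,1)=\mathbb 1\{i=j\}\frac{\langle u,u'\rangle^j}{j!},\qquad \mathbb EL_u=1,\qquad\mathbb E[L_uZ]=u. \tag{5.1}$$
For a standard Brownian motion $B_t$ in $\mathbb R^n$ and $j\ge1$, we also have $\mathrm dh_j(u,B_t,t)=h_{j-1}(u,B_t,t)\langle u,\mathrm dB_t\rangle$. The negative part of a number or symmetric matrix $M$ is denoted by $M_-$.

### 5.1 Proof for Sparse Principal Submatrix Estimation

We prepare four lemmas. The weights $L_u$ can be negative, and the first lemma shows that averaging with them nearly preserves positive semidefiniteness.

**Lemma 5.1.** Let $(u,P)$ be a finitely supported random pair, independent of $Z$, with $u\in\mathbb R^n$, $P\succeq0$ and $\operatorname{tr}P\le1$. Let $(u',P')$ be an independent copy. If
$$\|\langle u,u'\rangle\|_{L^{2k}}\le k/50, \tag{5.2}$$
then $\mathbb E_Z\big\|(\mathbb E_{u,P}[L_uP])_-\big\|_{\rm op}^2\le\mathrm e^{-2k}$.

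*Proof.* Let $v=u\sqrt{2/k}$. Let $L_t^{(j)}=\sum_{i=0}^jh_i(u,B_t,t)$, which is zero for $j<0$. Define a symmetric matrix $\mathcal M_t$ with blocks
$$\mathcal M_t^{ab}=\mathbb E_{u,P}\big[L_t^{(k-a-b)}\,v^{\otimes a}(v^{\otimes b})^\top\otimes P\big],\qquad0\le a,b\le k.$$
With $Z=B_1$, the matrix in the statement is the principal block $\mathcal M_1^{00}$. It therefore suffices to bound $\mathbb E\Psi(\mathcal M_1)$, where $\Psi(M)=\operatorname{tr}(M_-^2)$ is the squared Frobenius distance to the positive semidefinite cone.

*Initial value.* The matrix with blocks $\mathbb E[v^{\otimes a}(v^{\otimes b})^\top\otimes P]$ is positive semidefinite. Setting its blocks with $a+b>k$ to zero gives $\mathcal M_0$. By (5.2), such a block has squared Frobenius norm $\mathbb E[\langle v,v'\rangle^{a+b}\operatorname{tr}(PP')]\le25^{-(a+b)}$. Each value of $a+b>k$ occurs at most $k$ times, so
$$\Psi(\mathcal M_0)\le k\,25^{-k}/24. \tag{5.3}$$

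*Dynamics.* For a block vector $x=(x^0,\dots,x^k)$ and $i\in[n]$, define $G_ix$ as follows. For $a<k$, its block $a$ is the slice of $x^{a+1}$ whose first tensor index is $i$. Its block $k$ is zero. Then $\sum_i\|G_ix\|_2^2\le\|x\|_2^2$, and for all $a,b$,
$$(G_i\mathcal M_t)^{ab}=\mathbb E_{u,P}\big[L_t^{(k-a-b-1)}\,v_i\,v^{\otimes a}(v^{\otimes b})^\top\otimes P\big].$$
(Both sides vanish when $a=k$.) Hence $G_i\mathcal M_t$ is symmetric, and
$$\mathrm d\mathcal M_t=\sqrt{k/2}\ \sum_iG_i\mathcal M_t\,\mathrm dB_t^i.$$

*Growth.* Let $\phi$ be smooth, with $\phi=0$ on $[0,\infty)$ and $0\le\phi''\le2$. Let $M$ have eigenvalues $\lambda_j$ and orthonormal eigenvectors $x_j$. For symmetric $H$, the Daleckii–Krein formula (Bhatia, 1997, Theorem V.3.3) gives
$$\frac{\mathrm d^2}{\mathrm dz^2}\operatorname{tr}\phi(M+zH)\Big|_{z=0}=\sum_{j,j'}\frac{\phi'(\lambda_j)-\phi'(\lambda_{j'})}{\lambda_j-\lambda_{j'}}\,(x_j^\top Hx_{j'})^2\le4\sum_{j:\lambda_j<0}\|Hx_j\|_2^2.$$
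The inequality holds because the divided differences lie in $[0,2]$ and vanish when both eigenvalues are nonnegative.

For $M=\mathcal M_t$ and $H=G_i\mathcal M_t$ we have $Hx_j=\lambda_jG_ix_j$. Summed over $i$, the right side is thus at most $4\Psi(\mathcal M_t)$. Now apply Itô's formula. All integrands grow polynomially in $B_t$, so the stochastic integral has mean zero, and
$$\mathbb E\operatorname{tr}\phi(\mathcal M_t)\le\Psi(\mathcal M_0)+k\int_0^t\mathbb E\Psi(\mathcal M_{t'})\,\mathrm dt'.$$
Let $\phi(\lambda)\uparrow\lambda_-^2$. Grönwall's inequality and (5.3) give $\mathbb E\Psi(\mathcal M_1)\le k(\mathrm e/25)^k/24\le\mathrm e^{-2k}$. □

In what follows, $u=u_S$ is a function of a random set $S$. We write $L_S=L_{u_S}$ and $\bar L=\mathbb E_SL_S$. The next lemma is a form of Jensen's inequality for these signed weights.

**Lemma 5.2.** Let $f\in\mathcal H_{2N}^+$, and suppose that $u_S$ satisfies (5.2). For every square-integrable function $X=X(Z)$ with values in $\mathbb R^n$,
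$$\mathbb E_Sf\big(\mathbb E_Z[L_SX]\big)\le\mathbb E_Z[\bar Lf(X)]+6d^{-4}\big(\mathbb E_Z\|X\|_\infty^2\big)^{1/2}.$$

*Proof.* For each $S$ fix an arbitrary point $\omega_S=\Gamma(M_S)\in\mathcal K$, with $M_S\in\mathcal A$ and $M_S\succeq0$. Put $Q_S=\operatorname{diag}(1,M_S)$, and regard these matrices as operators on the sum of their ranges. Let $\bar Q=\operatorname{diag}(1,\bar M)$ maximize the determinant over their convex hull. Then $\bar Q$ is invertible on this subspace. Differentiating $\log\det((1-t)\bar Q+tQ_S)$ at $t=0$ gives $\operatorname{tr}(\bar Q^{-1}Q_S)\le2N+1$.

Apply Lemma 5.1 to $P_S=\bar Q^{-1/2}Q_S\bar Q^{-1/2}/(2N+1)$, and set
$$\eta=(2N+1)\big\|(\mathbb E_S[L_SP_S])_-\big\|_{\rm op}+N^{-3}.$$
Then $\|\eta\|_{L^2}\le3N^{-2}\le3d^{-4}$, and $\mathbb E_S[L_SQ_S]+\eta\bar Q\succeq N^{-3}\bar Q$. The corner entry shows that $\bar L+\eta>0$. Hence $(\mathbb E_S[L_SM_S]+\eta\bar M)/(\bar L+\eta)$ is a positive semidefinite affine combination of points of $\mathcal A$, and its image under $\Gamma$ lies in $\mathcal K$. Testing this image against $X$ gives
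$$\mathbb E_S\big[L_S\langle X,\omega_S\rangle\big]\le\bar Lf(X)+\eta\big(f(X)-\langle X,\Gamma(\bar M)\rangle\big)\le\bar Lf(X)+2\eta\|X\|_\infty.$$
Take the expectation over $Z$, apply Cauchy–Schwarz to the last term, and then take the supremum over the points $\omega_S$. □

We now check (5.2) for the two signals that we use.

**Lemma 5.3.** Let $S$ be a uniform $s$-subset of a fixed $m$-subset of $[d]$. Let $u_S=\theta\xi_S$, where either

(a) $m\ge s^2$ and $\xi_S=\mathbf 1_S$; or

(b) $m=d$ and $(\xi_S)_{ij}=a_ia_j$, with $a_i=\mathbb 1\{i\in S\}-s/d$.

If $q\ge2$ and $0\le\theta\le\rho_m/(100\sqrt{q-1})$, then (5.2) holds and
$$\|\bar L-1\|_{L^q}\le20\sqrt{q-1}\,\theta/\rho_m\le1.$$

*Proof.* Let $S'$ be an independent copy of $S$. Put $J=|S\cap S'|$ and $\mu=s^2/m$. We first show that
$$|\langle\xi_S,\xi_{S'}\rangle|\le2(J-\mu)^2+2\mu. \tag{5.4}$$
In case (a), $\mu\le1$, so $\binom J2\le(J-\mu)^2$. In case (b), $2\langle\xi_S,\xi_{S'}\rangle=(J-\mu)^2-\sum_ia_i^2a_i'^2$. With $p=s/d$ we have $a_i^2=(1-2p)a_i+p(1-p)$, and hence
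$$0\le\sum_ia_i^2a_i'^2=(1-2p)^2(J-\mu)+(1-p)^2\mu\le J+\mu.$$
Since $J$ is an integer, either $J\le2\mu$ or $J\le J^2\le4(J-\mu)^2$. This proves (5.4).

The moment generating function of a hypergeometric variable is at most that of the corresponding binomial (Hoeffding, 1963, Theorem 4). Thus, for $\lambda>0$,
$$\mathbb E\,\mathrm e^{\lambda|J-\mu|}\le2\exp\{\mu(\mathrm e^\lambda-1-\lambda)\}\le2\exp\{\mu(\mathrm e^\lambda-1)^2/2\}.$$
For $j\ge1$, take $\lambda=\log(1+\sqrt{2j/\mu})$. The inequality $x^{2j}\le(2j/(\mathrm e\lambda))^{2j}\mathrm e^{\lambda x}$, valid for $x\ge0$, then gives $\|J-\mu\|_{L^{2j}}\le2j/\lambda$.

The function $\psi(x)=\log(1+\sqrt{x/\mu})/\sqrt x$ is decreasing and at most $\mu^{-1/2}$, and $\psi(\log N)=\rho_m$. For $j\le2k$ we have $\psi(2j)\ge\psi(16\log N)\ge\rho_m/4$. So (5.4) yields
$$\|\langle u_S,u_{S'}\rangle\|_{L^j}\le\theta^2\big(4j/\psi(2j)^2+2\mu\big)\le66j\,\theta^2/\rho_m^2\qquad(1\le j\le2k).$$
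The case $j=2k$ gives (5.2).

By (5.1) and $j!\ge(j/\mathrm e)^j$, the degree-$j$ Hermite component of $\bar L$ has $L^2$ norm at most $(14\theta/\rho_m)^j$. By Gaussian hypercontractivity (Janson, 1997, Theorem 5.10), its $L^q$ norm is at most $(q-1)^{j/2}$ times its $L^2$ norm. Summing over $j\ge1$ finishes the proof. □

The last lemma compares a planted instance with pure noise, by hiding $S$ in a random block $T$ that is partly resampled. Fix $s^2\le m\le d$ and $\sigma\in(0,1]$. Put $\delta=m/d$ and $\tau=1-\sqrt{1-\sigma^2}\le\sigma^2$. Let $T$ be a uniform $m$-subset of $[d]$, and let $S$ be a uniform $s$-subset of $T$. Let $W,Z$ be standard Gaussian vectors, independent of each other and of $(S,T)$. The probabilities $\pi_e=\mathbb P(e\subseteq T\mid S)$ satisfy
$$\pi_e=1\ \text{ if }e\subseteq S,\qquad\pi_e\le\delta^{\,2-|e\cap S|},\qquad\mathbb E\pi_e\le\delta^2. \tag{5.5}$$
Define
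$$Y=W-\tau\,\pi\odot W+\sigma\theta\,\mathbf 1_S. \tag{5.6}$$

**Lemma 5.4.** Let $f\in\mathcal H_N^+$, $q\ge2$ and $0\le\theta\le\rho_m/(100\sqrt{q-1})$. Then
$$\mathbb Ef(Y)-\mathbb Ef(W)\le\min\Big\{\sqrt{\operatorname{Var}f(W)},\ 2\Lambda\delta^{2-4/q}\Big\}+6d^{-4}\Lambda.$$

*Proof.* Let $X=W-\tau W_T+\sigma Z_T$. Given $T$, this vector is standard Gaussian, so $X$ is independent of $T$.

Condition on $(T,W)$ and apply Lemmas 5.2 and 5.3(a). By (5.1), $\mathbb E_Z[L_SX]=W-\tau W_T+\sigma\theta\mathbf 1_S$. The conditional mean of this vector given $(S,W)$ is $Y$. Averaging over $(T,W)$ and using Jensen's inequality, we obtain
$$\mathbb Ef(Y)\le\mathbb Ef(W)+\mathbb E[(\bar L-1)f(X)]+6d^{-4}\Lambda.$$
Here $\bar L$ is a function of $(T,Z)$, with $\mathbb E[\bar L\mid T,W]=1$ and $\|\bar L-1\|_{L^q}\le1$. Cauchy–Schwarz bounds the middle term by $\sqrt{\operatorname{Var}f(W)}$.

For the other bound, note that $X-X_T=W-W_T$ is a function of $(T,W)$. The middle term therefore equals $\mathbb E[(\bar L-1)D]$, where $D=f(X)-f(X-X_T)$. By (3.1),
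$$|D|\le\|X\|_\infty,\qquad D\le\|X\|_\infty\langle\mathbf 1_T,\omega(X)\rangle.$$
Since $T$ is independent of $X$, the second inequality gives $\mathbb E\max\{D,0\}\le\Lambda\delta^2$. Jensen's inequality gives $\mathbb ED\ge0$. Hence $\|D\|_{L^1}\le2\Lambda\delta^2$ and $\|D\|_{L^2}\le\Lambda$. By Hölder's inequality,
$$\mathbb E[(\bar L-1)D]\le\|D\|_{L^{q/(q-1)}}\le\|D\|_{L^1}^{1-2/q}\|D\|_{L^2}^{2/q}\le2\Lambda\delta^{2-4/q}.\qquad\square$$

We now prove the results of §4.1 in order.

*Proof of Theorem 4.1.* Intersecting with the level-two relaxation can only decrease $f$. We may therefore assume that $f\in\mathcal H_{2N}^+$ and that (3.3) holds. Then $f$ is $(3/s)$-Lipschitz, and the Gaussian Poincaré inequality gives $\operatorname{Var}f(Z)\le9/s^2$.

Since $\rho_d$ decreases in $N$ and $N\le d^s$, we have
$$s\rho_d\ge\sqrt{s/\log d}\,\log\big(1+\sqrt{d/s}\big)\ge\tfrac14\sqrt{\log d}. \tag{5.7}$$
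The last step follows, for large $d$, by treating $s\le\sqrt d$ and $s>\sqrt d$ separately.

Apply Lemmas 5.2 and 5.3(b) with $X=Z$, $q=2$ and $\theta=\rho_d/100$. Testing against $\mathbf 1_S/\binom s2$ shows that $f(u_S)\ge\theta(1-s/d)^2\ge\theta/4$. Hence
$$\rho_d/400\le\mathbb Ef(Z)+3/s+6d^{-4}\Lambda.$$
By (5.7), the last two terms are $o(\rho_d)$, uniformly in $s$ and $N$. □

*Proof of Proposition 4.2.* In both models the entries of $\mathbb EX$ are at most $\beta^*$, with equality inside $S^*$. Thus $f_\ell(\mathbb EX)=\beta^*$. With $W=X-\mathbb EX$, (3.2) and (3.3) give
$$|f_\ell(X)-\beta^*|\le\min\Big\{\max_{|V|=\ell}\frac{|\langle W,\mathbf 1_V\rangle|}{\binom\ell2},\ \frac{\|W\|_{\rm op}}{s-1}\Big\}.$$
The first term is a maximum of at most $d^\ell$ variables with sub-Gaussian norm at most $C/\ell$. Its mean is therefore at most $C\sqrt{\log d/\ell}$. For the second term, use $\mathbb E\|W\|_{\rm op}\le C\sqrt d$ (Vershynin, 2018, Corollary 4.4.8). □

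*Proof of Theorem 4.3.* Choose
$$m=\lceil d^{1/2-\epsilon}\rceil,\quad q=\frac3\epsilon,\quad\theta=\frac{\epsilon r}{200\sqrt q},\quad\alpha=\theta+3\sqrt{\log s},\quad\sigma=\frac\theta{2\alpha},\quad\gamma=4\delta\sqrt{\log d},$$
where $\delta=m/d$. Then $\sqrt m/s\ge d^{\epsilon/2}$, so $\rho_m\ge\epsilon r/2$ and Lemma 5.4 applies. Also $\delta^{2-4/q}\le4d^{-1-\epsilon}$. Take $c_\epsilon$ small enough that $\bar\beta\le\theta^2/(8\alpha)$, and let
$$\Delta=f(W+\beta\mathbf 1_S)-f(W)\ge0.$$
We show that $\Delta=o(1/d)$ with high probability, and then that a shift of this size cannot be detected.

*Step 1: an entrywise comparison.* Let $\mathcal E$ be the event that $\|W\|_\infty\le4\sqrt{\log d}$ and $\max_{e\subseteq S}W_e\le\alpha$. Since $sr^2\ge\log d$,
$$\mathbb P(\mathcal E^c)\le d^{-6}+s^{-5/2}\mathrm e^{-\theta^2/2}\le d^{-6}+\frac2{s\theta^2}\le\frac{C_\epsilon}{\log d}. \tag{5.8}$$
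On $\mathcal E$, (5.5) and (5.6) give
$$Y_e-W_e\ge\begin{cases}\sigma\theta-\sigma^2\alpha=\theta^2/(4\alpha)\ge2\beta,&|e\cap S|=2,\\-\gamma,&|e\cap S|=1,\\-\delta\gamma,&|e\cap S|=0.\end{cases}$$
Put $R_e=|e\cap S|$ and $Y'=W+\gamma R$. On $\mathcal E$ we then have $W+\beta\mathbf 1_S\le\frac12(Y+Y')+\delta\gamma\mathbf 1$ entrywise. Monotonicity, convexity and (3.1) yield
$$\Delta\,\mathbb 1_{\mathcal E}\le|f(Y)-f(W)|+\big(f(Y')-f(W)\big)+\delta\gamma, \tag{5.9}$$
where each term on the right is nonnegative.

*Step 2: the first term of (5.9).* By (3.1), $f(W)-f(Y)\le\|W\|_\infty\langle\pi,\omega(W)\rangle$. Since $\pi$ is independent of $W$, (5.5) gives $\mathbb E(f(Y)-f(W))_-\le\Lambda\delta^2$. Together with Lemma 5.4, this gives
$$\mathbb E|f(Y)-f(W)|\le2\Lambda\delta^{2-4/q}+6d^{-4}\Lambda+2\Lambda\delta^2\le Cd^{-1-\epsilon}\sqrt{\log d}.$$

*Step 3: the second term of (5.9).* By (3.1),
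$$\mathbb E[f(Y')-f(W)]\le\gamma\,\mathbb E\big\langle\mathbb E[R\mid Y'],\,\omega(Y')\big\rangle.$$
The norm $\|R\|_2$ does not depend on $S$. The posterior of $S$ given $Y'$ is therefore proportional to $\exp(\sum_{i\in S}z_i)$, where $z_i=\gamma\sum_{j\ne i}Y'_{ij}$. Given $S$, each $z_i$ is Gaussian, with mean in $[0,2\gamma^2d]$ and variance at most $\gamma^2d\le64d^{-2\epsilon}\log d$. So for large $d$, we have $\max_i|z_i|\le1/2$ with probability at least $1-1/d$.

On that event, exchanging two labels $i,j$ changes the posterior weight of any set by a factor of at most $\mathrm e<3$. Thus $\mathbb P(i\in S\mid Y')\le3\,\mathbb P(j\in S\mid Y')$. Averaging over $j$ gives $\mathbb P(i\in S\mid Y')\le3s/d$, and so $\mathbb E[R_e\mid Y']\le6s/d$ for every $e$. Off that event we use $R_e\le2$. Since $\omega(Y')$ is a probability vector,
$$\mathbb E[f(Y')-f(W)]\le\gamma(6s+2)/d\le7\delta\gamma.$$
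Substituting into (5.9), we conclude that
$$\mathbb E[\Delta\,\mathbb 1_{\mathcal E}]\le Cd^{-1-\epsilon}\sqrt{\log d}. \tag{5.10}$$

*Step 4: total variation.* Write $W=W^\circ+\bar W\mathbf 1$, where $\bar W\sim N(0,1/n)$ is the average entry. It is independent of $(W^\circ,S)$. By (3.1),
$$f(W)=f(W^\circ)+\bar W,\qquad f(W+\beta\mathbf 1_S)=f(W^\circ+\beta\mathbf 1_S)+\bar W.$$
So $\Delta$ is a function of $(W^\circ,S)$. Given $(W^\circ,S)$, the two values are Gaussian with variance $1/n$, and their means differ by $\Delta$. Hence
$$d_{\rm TV}\big(f(W+\beta\mathbf 1_S),f(W)\big)\le\mathbb E\min\{1,\sqrt n\,\Delta\}\le\mathbb P(\mathcal E^c)+d\,\mathbb E[\Delta\,\mathbb 1_{\mathcal E}].$$
Now (5.8) and (5.10) prove (4.1).

Finally, $|g|+|g-\bar\beta|\ge\bar\beta$ pointwise. Integrating against the minimum of the two laws gives
$$\mathbb E|g(f(W))|+\mathbb E\big|g(f(W+\bar\beta\mathbf 1_S))-\bar\beta\big|\ge\bar\beta\,(1-C_\epsilon/\log d).$$
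Each term on the left is at most the supremum of the risk over $\mathcal G(s,d)$. This proves (4.2). □

*Proof of Theorem 4.4.* Write $f=f_\ell$ and $N=d^\ell$. By Proposition 4.2, $\mathbb Ef(W)\le Cr$.

Take $m=\lceil d^{1-\epsilon}\rceil$, $q=2$, $\sigma=1$ and $\theta=\epsilon r/200$. Again $\sqrt m/s\ge d^{\epsilon/2}$, so $\rho_m\ge\epsilon r/2$. Lemma 5.4 and $\operatorname{Var}f(W)\le9/s^2$ give $\mathbb Ef(Y)\le\mathbb Ef(W)+C/s$.

The vector $\pi'=\pi-\mathbf 1_S$ has entries in $[0,\delta]$, and
$$W+\theta\mathbf 1_S=Y+W_S+\pi'\odot W.$$
By (3.3), $\mathbb Ef(W_S)\le C/\sqrt s$. Given $S$, the vector $\delta W$ has the law of $\pi'\odot W$ plus an independent centered Gaussian vector. Jensen's inequality therefore gives $\mathbb Ef(\pi'\odot W)\le\delta\,\mathbb Ef(W)\le Cd^{-\epsilon}r$. Since $f$ is subadditive,
$$\mathbb E[f(W+\theta\mathbf 1_S)-f(W)]\le C(s^{-1/2}+d^{-\epsilon}r)=C\kappa r. \tag{5.11}$$

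For $\beta\le\theta/2$, monotonicity and the feasibility of $\omega(X)$ give
$$f(W)\le f(X),\qquad f(X)+\tfrac\theta2\langle\mathbf 1_S,\omega(X)\rangle\le f(W+\theta\mathbf 1_S).$$
Both claims of (i) now follow from (5.11). For (ii), take expectations in
$$\beta\langle\mathbf 1_S,\omega(X)\rangle+f(W)\ge f(X)\ge\beta+\langle W,\mathbf 1_S\rangle\Big/\binom s2.\qquad\square$$

### 5.2 Proof for Stochastic Block Model

Lemma 5.2 allows any function of $Z$, so we can generate the graph by thresholding.

*Proof of Theorem 4.5.* The upper bound follows from Proposition 4.2 with $\ell=\lfloor\log N/\log d\rfloor$, together with $f_\ell(A)\in[0,1]$.

For the lower bound, assume as in Theorem 4.1 that $f\in\mathcal H_{2N}^+$ satisfies (3.3). Let $0<\theta\le\rho_d/100$, and take $u_S$ from Lemma 5.3(b). Its entries inside $S$ equal $t=\theta(1-s/d)^2\ge\theta/4$. Set $A_e=\mathbb 1\{Z_e>t/2\}$. The law of $A$ belongs to $\mathcal B(s,d)$, with $\beta^*=\widetilde\beta^*=\Phi(-t/2)$, where $\Phi$ is the standard normal distribution function.

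For $e\subseteq S$, the variable $\mathbb E[L_S\mid Z_e]$ is the degree-$k$ Hermite truncation of $\exp(tZ_e-t^2/2)$. Since $N\ge d^2$, we have $\rho_d^2\le\log N$, and so $t^2\le k/10^4$. The truncation error in $L^2$ is thus $(\sum_{j>k}t^{2j}/j!)^{1/2}\le\mathrm e^{-k}\le d^{-4}$. Consequently $\mathbb E_Z[L_SA_e]\ge\Phi(t/2)-d^{-4}$. Testing against $\mathbf 1_S/\binom s2$ gives
$$f(\mathbb E_Z[L_SA])\ge\Phi(t/2)-d^{-4}.$$

Let $A^{(e)}$ be $A$ with entry $e$ resampled. By (3.1), $f(A)-f(A^{(e)})\le\omega_e(A)$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) and (3.3) give
$$\operatorname{Var}f(A)\le\sum_e\mathbb E\max\{f(A)-f(A^{(e)}),0\}^2\le9/s^2.$$
Lemmas 5.2 and 5.3(b), with $q=2$, now yield
$$\mathbb Ef(A)-\beta^*\ge2\Phi(\theta/8)-1-\frac{60\,\theta}{s\rho_d}-7d^{-4}.$$
For $\theta=\min\{1,\rho_d\}/100$, the right side is at least $c\theta$, by (5.7). If $\rho_d\to\infty$, let $\theta\to\infty$ at any rate with $\theta\le\sqrt{\rho_d}$. The right side then tends to $1$. □

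## 6 Conclusions

For sparse submatrix estimation, the loss from convex relaxation is not a correctable bias. Up to the sharp scale $\sqrt{\log d}$, the value of a normalized polynomial-size relaxation has asymptotically the same law with and without the signal. For $s\le d^{1/2-\epsilon}$, level $\ell$ of the SoS hierarchy gains a factor of order $\sqrt\ell$ in both estimation and localization, and no more.

Three questions remain open. The total variation bound is proved only for Gaussian noise and $s\le d^{1/4-\epsilon}$, and it matches the upper bound only when $\log s=O(r^2)$. The minimax bounds leave a logarithmic gap when $s^2$ is just below $d\log N$. Finally, our results concern relaxations in which the data enter through the objective, and they do not cover data-dependent constraints.
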